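# Optimal Rates for the Tail Directions of Random Vectors with Heavy Tails

Claude

*Autonomous unpublished manuscript*

Consider i.i.d. random vectors attracted to an operator stable law with no normal component and at least two tail indices. The eigenvectors of the sample covariance matrix locate the subspace carrying the heavier tails with error $O_P(\delta_n)$, where $\delta_n=n^{-\gamma+o(1)}$ and $\gamma$ is the gap between the reciprocals of two adjacent tail indices. We show that, whatever the limit law, no estimator has a faster rate throughout its domain of attraction. For exactly operator stable data we construct an estimator, requiring only the dimension of the subspace, with rate $n^{-1/2}$ if $\gamma<1/2$, $(n\log n)^{-1/2}$ if $\gamma=1/2$, and $\delta_n$ if $\gamma>1/2$. These rates are optimal when the Lévy measure has a smooth positive density. For such laws the sample eigenvectors are rate optimal if and only if $\gamma>1/2$, and hence never when the mean is finite.

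*AMS subject classifications:* 62G20, 62H12, 62G32, 60E07.

*Key words and phrases:* operator stable laws; generalized domains of attraction; lower bounds; principal components.

## 1. INTRODUCTION

When the tail index of a random vector depends on direction, the linear combinations with lighter tails form a proper subspace. Any error in locating this subspace lets the heavier tail back in. Meerschaert and Scheffler [12] proposed to locate it by the eigenvectors of the sample covariance matrix, assuming only that the data lie in a generalized domain of attraction. For two tail indices $\alpha_1>\alpha_2$ they obtained the rate $n^{-\gamma+\varepsilon}$, where $\gamma=1/\alpha_2-1/\alpha_1$. This can be very slow: their exchange rate estimates give $\gamma\approx0.1$. This paper determines how far the rate can be improved.

A rough calculation suggests the answer. In the plane, the $i$th largest of $n$ observations has coordinates of order $(n/i)^{1/\alpha_1}$ and $(n/i)^{1/\alpha_2}$. It therefore points in the heavy direction up to an angle of order $(i/n)^\gamma$. The covariance matrix is dominated by the first few of these observations. If all could be used, their precisions would add up to $\sum_i(n/i)^{2\gamma}$. This is of order $n$, $n\log n$ or $n^{2\gamma}$ according as $\gamma$ is below, at or above $1/2$.

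We prove that on a domain of attraction the smaller observations cannot be used to improve the rate. For every estimator and every proposed faster rate there is a fixed law at which the estimator fails, and such laws are generic. For exactly operator stable data the smaller observations can be used, even though the exponent and the Lévy measure are unknown. We construct an estimator with the three rates above and prove matching lower bounds for smooth Lévy densities. All results concern limits with no normal component. They hold in any dimension, and the exponent need not be diagonalizable.

The closest earlier work is [12], together with the limit theorem in [13]; it gives no lower bound for general estimators. Hall and Welsh [7] and Novak [15] give lower bounds for a univariate tail index. Davis and Wu [3] obtain rates faster than $n^{-1/2}$ in regression with heavy tailed regressors and independent errors. Drees and Sabourin [4] study principal components under regular variation with one index. Abry and Didier [1] compare covariance matrices across dyadic scales for operator fractional Brownian motion, an idea that our estimator shares. Our lower bounds follow Birgé [2] in seeking one fixed bad law, and Le Cam [10] in confining superefficiency to a null set. The rate $(n\log n)^{-1/2}$ is familiar from borderline location problems; see Woodroofe [17].

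## 2. RESULTS

Let $\nu$ be a full operator stable law on $\mathbb R^d$ with no normal component, exponent $B$ and Lévy measure $\phi$, so that $t^B\phi=t\phi$. Let $1/2<a_1<\dots<a_p$ be the real parts of the eigenvalues of $B$, and let $V_1,\dots,V_p$ be the corresponding spectral subspaces. The tail indices are $\alpha_i=1/a_i$. Assume $p\ge2$, fix $j<p$, and put
$$U=V_1\oplus\dots\oplus V_j,\qquad W=V_{j+1}\oplus\dots\oplus V_p,\qquad k=\dim W,\qquad \gamma=a_{j+1}-a_j .$$

Let $X,X_1,X_2,\dots$ be i.i.d. with law $\mu$. We say that $\mu$ is *attracted* to $\nu$ if $A_n(X_1+\dots+X_n)-b_n\Rightarrow\nu$ for some invertible matrices $A_n$ and vectors $b_n$. The vectors $\theta$ such that $E|\langle X,\theta\rangle|^\rho<\infty$ for all $0<\rho<\alpha_j$ form a subspace. Its orthogonal complement $W(\mu)$ is the *heavy subspace*. We have $W(\nu)=W$, and $W(T\mu)=TW(\mu)$ for invertible $T$. As $j$ varies, these subspaces determine the decomposition estimated in [12].

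By the spectral decomposition theorem ([11], [14, Theorem 8.3.24]) we may replace $\nu$ by a linear image and choose $A_n$ so that the $V_i$ are mutually orthogonal and $A_n$-invariant, and $A_{[tn]}A_n^{-1}\to t^{-B}$ locally uniformly in $t>0$. Call such a norming *standard*. Any law attracted to $\nu$ with a standard norming has heavy subspace $W$ [12, proof of Theorem 1].

An *estimator* is a sequence of measurable functions $\hat W_n$ of $X_1,\dots,X_n$ whose values are $k$-dimensional subspaces. Its error is measured by $\Delta(W,W')=\|\pi_W-\pi_{W'}\|$, where $\pi$ denotes orthogonal projection. Let $\sigma_{n1}\ge\dots\ge\sigma_{nd}$ be the singular values of $A_n^{-1}$, and set
$$\delta_n=\sigma_{n,k+1}/\sigma_{nk}=n^{-\gamma+o(1)} .$$
By convergence of types, the order of $\delta_n$ depends neither on the norming nor on the coordinates. For $\mu=\nu$ we may take $A_n=n^{-B}$, and then
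$$\delta_n\asymp\|n^B|_{V_j}\|\,\|n^{-B}|_{V_{j+1}}\|\asymp n^{-\gamma}(\log n)^b. \tag{2.1}$$
Here $b\ge0$ is an integer, which is zero if $B$ is diagonalizable.

Let $\lambda_{n1}\ge\dots\ge\lambda_{nd}$ be the eigenvalues of $M_n=\sum_{i\le n}X_iX_i'$. The estimator of [12] is the span $W_n^{\rm PC}$ of the first $k$ eigenvectors. As a benchmark we first record its rate.

**THEOREM 1.** *If $\mu$ is attracted to $\nu$, then $\Delta(W_n^{\rm PC},W(\mu))=O_P(\delta_n)$. If $\phi$ has a density, then also $\delta_n/\Delta(W_n^{\rm PC},W(\mu))=O_P(1)$.*

For the first lower bound, fix a law $\mu$ with a density which is attracted to $\nu$, and fix a standard norming. Such laws always exist, since $\nu$ is one. Let $\mathcal F$ be the Banach space of continuous maps $f:W\to U$ with
$$|f|_n:=\sup\{\|A_nf(v)\|:\|A_nv\|\le1\}\to0,$$
normed by $\|f\|=\sup_n|f|_n$. For $\tau=(H,f)$ in the Banach space $\Theta=\operatorname{Hom}(W,U)\times\mathcal F$, let $\mu_\tau$ be the law of
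$$X+H\pi_WX+f(\pi_WX).$$
Lemma 1 shows that every $\mu_\tau$ is attracted to $\nu$, with the same order of $\delta_n$. A subset of $\Theta$ is *residual* if it contains a countable intersection of dense open sets. In particular it is dense.

**THEOREM 2.** *Let $\hat W_n$ be any estimator. It may depend on $\mu$, $\nu$ and $(A_n)$.*

(a) *For every positive sequence $\varepsilon_n\to0$ there is a residual set of $\tau$ for which*
$$\limsup_n P_{\mu_\tau}[\Delta(\hat W_n,W(\mu_\tau))>\varepsilon_n\delta_n]=1 .$$

(b) *Suppose that $\phi$ has an almost everywhere positive density $g$, and that the densities $g_n$ of $nA_n\mu$ converge to $g$ in $L^1(\|x\|>R)$ for every $R>0$. Then there is a residual set of $\tau$ for which*
$$\limsup_n P_{\mu_\tau}[\Delta(\hat W_n,W(\mu_\tau))>t\delta_n]>0\quad\text{for every }t>0 .$$

The convergence in (b) holds, for example, if $\mu$ agrees with $\phi$ outside a ball. Under the hypothesis of [12], then, the rate $\delta_n$ cannot be improved by any factor tending to zero.

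For exactly operator stable data the answer is different. Define
$$r_n=\begin{cases}n^{-1/2},&\gamma<1/2,\\ (n\log n)^{-1/2},&\gamma=1/2,\\ \delta_n,&\gamma>1/2.\end{cases}$$

**THEOREM 3.** *Suppose that $\phi$ has a density $g$ such that $\sqrt g$ is locally Lipschitz on $\mathbb R^d\setminus\{0\}$. Let $\hat W_n$ be any estimator, possibly depending on $\nu$. Then for Lebesgue almost every invertible matrix $T$,*
$$\limsup_nP_{T\nu}[\Delta(\hat W_n,TW)>tr_n]>0\quad\text{for every }t>0 .$$

This bound applies even when the law is known up to a linear map. It can be attained without that knowledge, and without smoothness.

**THEOREM 4.** *There is an estimator $W_n^*$, depending only on $d$ and $k$, such that $\Delta(W_n^*,W)=O_P(r_n)$ whenever the data have a full operator stable law with no normal component and with a heavy subspace $W$ of dimension $k$.*

By (2.1), $r_n=o(\delta_n)$ exactly when $\gamma\le1/2$. So for the laws in Theorem 3, *the sample eigenvectors have the optimal rate if and only if $\gamma>1/2$.* A finite mean forces $a_p\le1$, and hence $\gamma<1/2$.

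The estimator uses the Cauchy scatter matrix $\Sigma(F)$ of a law $F$, defined by
$$\Sigma=(d+1)\int\frac{xx'}{1+x'\Sigma^{-1}x}\,F(dx). \tag{2.2}$$
If $F$ gives every linear subspace of dimension $q<d$ mass less than $(q+1)/(d+1)$, this equation has a unique positive definite solution [9, 5]; see also [6]. Uniqueness gives $\Sigma(TF)=T\Sigma(F)T'$.

We also use the exterior power $\mathcal E=\wedge^k\mathbb R^d$. A matrix $S$ acts on $\mathcal E$ by its matrix $\wedge^kS$ of $k\times k$ minors. A subspace with orthonormal basis $e_1,\dots,e_k$ has unit Plücker vectors $\pm e_1\wedge\dots\wedge e_k$. The second step below is a form of Prony's classical method.

1. Let $N$ be the largest power of two with $2N\le n$. Split the differences $X_{2i-1}-X_{2i}$, $i\le N$, into $N_l=2^{-l}N$ consecutive blocks of length $2^l$. Let $\hat\Sigma_l$ be the scatter matrix of the empirical law of the block sums, and put $\hat Y_l=\wedge^k\hat\Sigma_l$.

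2. Let $\hat m\ge1$ be the first index for which $\hat Y_{\hat m}$ is within Frobenius distance $n^{-1/4}$ of the span of $\hat Y_0,\dots,\hat Y_{\hat m-1}$. Write its projection onto that span as $\sum_{i<\hat m}\hat c_i\hat Y_i$. Let $\hat\beta$ be the root of largest modulus of $\hat\Pi(z)=z^{\hat m}-\sum\hat c_iz^i$, and write $\hat\Pi(z)=(z-\hat\beta)\sum\hat q_iz^i$.

3. Put $Q(Y,R)=Y^{-1}-Y^{-1}RY^{-1}/\operatorname{tr}(Y^{-1}R)$ and $L=\lfloor\frac12\log_2n\rfloor$, and form
$$\hat Q=\sum_{l=0}^L(\hat\beta/2)^l\,Q\Big(\hat Y_l,\sum_i\hat q_i\hat Y_{l+i}\Big).$$
Let $\hat w$ be a unit eigenvector for the smallest eigenvalue of $\hat Q$. Let $\tilde W_n$ be a subspace with a unit Plücker vector nearest to $\hat w$.

4. Put $\hat\gamma=\log(\lambda_{nk}/\lambda_{n,k+1})/(2\log n)$. Take $W_n^*=\tilde W_n$ if $\hat\gamma\le1/2+(\log n)^{-1/2}$, and $W_n^*=W_n^{\rm PC}$ otherwise.

Ties are broken measurably. If a step is undefined or $\hat\beta$ is not real, take $W_n^{\rm PC}$.

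## 3. PROOFS

The letters $c,C$ denote positive constants which may change from line to line. We use three known facts.

* **(F1)** A full operator stable law has a density [8, Theorem 4.10.2].
* **(F2)** For a standard norming $A_n$, a law $\mu'$ is attracted to $\nu$ with norming $A_n$ if and only if $nA_n\mu'\to\phi$ on the $\phi$-continuity sets bounded away from zero [14, Section 8.2].
* **(F3)** $Z_n=A_nM_nA_n'\Rightarrow Z$, where $Z$ is almost surely positive definite. The law of $Z$ is carried by the span of $\{xx':x\in\operatorname{supp}\phi\}$ and has a density there ([13]; see [12, (3.2) and the proof of Lemma 1]).

For a standard norming, telescoping along a geometric sequence with large ratio gives the Potter bounds: for every $\varepsilon>0$ and all $m\le n$,
$$\|A_nA_m^{-1}|_{V_i}\|\le C(n/m)^{-a_i+\varepsilon},\qquad \|A_mA_n^{-1}|_{V_i}\|\le C(n/m)^{a_i+\varepsilon}. \tag{3.1}$$
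Write $A_n=A_U\oplus A_W$, suppressing $n$. By (3.1), for large $n$ we have $\sigma_{n,k+1}=\|A_U^{-1}\|$ and $\sigma_{nk}=1/\|A_W\|$. Thus $\delta_n=\|A_U^{-1}\|\|A_W\|=n^{-\gamma+o(1)}$.

*Proof of Theorem 1.* The upper bound is an estimate of the kind used for graded matrices [16]. Take a standard norming and let $\kappa_n=\max(\|Z_n\|,\|Z_n^{-1}\|)=O_P(1)$. Then
$$\kappa_n^{-1}\|(A_n')^{-1}x\|^2\le x'M_nx\le\kappa_n\|(A_n')^{-1}x\|^2,$$
and the Courant–Fischer theorem gives
$$\kappa_n^{-1}\sigma_{ni}^2\le\lambda_{ni}\le\kappa_n\sigma_{ni}^2. \tag{3.2}$$
For a unit vector $x\perp W_n^{\rm PC}$ it follows that
$$\kappa_n^{-1}\sigma_{nk}^2\|\pi_Wx\|^2\le x'M_nx\le\kappa_n\sigma_{n,k+1}^2 .$$
Hence $\Delta(W_n^{\rm PC},W)\le\kappa_n\delta_n$.

With probability tending to one, $W_n^{\rm PC}$ is therefore the graph $\{v+Hv:v\in W\}$ of a map $H:W\to U$, and the error is $\|H\|(1+\|H\|^2)^{-1/2}$. In block notation, invariance of this graph under $M_n$ reads
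$$M_{UU}H+M_{UW}=H(M_{WU}H+M_{WW}).$$
Put $K_n=A_UHA_W^{-1}$ and $D_n=(A_U')^{-1}HA_W'$. The equation becomes
$$(Z_n)_{UU}D_n+(Z_n)_{UW}=K_n\big((Z_n)_{WU}D_n+(Z_n)_{WW}\big).$$
Since $\|D_n\|\le\delta_n\|H\|=o_P(1)$, we obtain
$$K_n\Rightarrow Z_{UW}Z_{WW}^{-1}. \tag{3.3}$$

If $\phi$ has a density, no nonzero quadratic form vanishes on its support. By (F3), $Z$ has a density on the symmetric matrices, so the limit in (3.3) has a density too. The singular vectors of $A_U^{-1}$ and $A_W$ provide nonrandom unit vectors $x_n,y_n$ with $\|H\|\ge\delta_n|x_n'K_ny_n|$. Along any subsequence on which $x_n,y_n$ converge, $x_n'K_ny_n$ has a limit law with no atom at zero. This proves the second assertion. ∎

**LEMMA 1.** *For $\tau=(H,f)\in\Theta$, the law $\mu_\tau$ is attracted to $\nu$ with norming $A_n(I-H\pi_W)$, and $W(\mu_\tau)$ is the graph of $H$. For fixed $n$ and $t$, the probability $P_{\mu_\tau}[\Delta(\hat W_n,W(\mu_\tau))>t]$ is lower semicontinuous in $\tau$.*

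*Proof.* Since $\mu_{(H,f)}=(I+H\pi_W)\mu_{(0,f)}$, it suffices to prove the first sentence for $H=0$. Given $R$, use (3.1) to choose an integer $q$ with $\|A_{qn}A_n^{-1}\|\le1/R$ for all $n$. Then
$$\sup\{\|A_nf(v)\|:\|A_nv\|\le R\}\le\|A_nA_{qn}^{-1}\|\,|f|_{qn}\to0 .$$
Let $\psi$ be bounded and uniformly continuous, and let it vanish on $\|x\|\le2\varepsilon$. For large $n$,
$$n\big|E\psi(A_nX+A_nf(\pi_WX))-E\psi(A_nX)\big|\le o(1)\,nP[\|A_nX\|>\varepsilon]+2\|\psi\|_\infty\,nP[\|A_nX\|>R].$$
Letting $n\to\infty$ and then $R\to\infty$ shows that $nA_n\mu_{(0,f)}\to\phi$. By (F2), $\mu_{(0,f)}$ is attracted to $\nu$ with the standard norming $A_n$, so its heavy subspace is $W$.

If $\mu$ has density $\varphi(u,v)$ on $U\oplus W$, then $\mu_\tau$ has density $\varphi(u-Hv-f(v),v)$. Convergence in $\mathcal F$ implies pointwise convergence, because $A_n\to0$. Continuity of translation in $L^1(U)$ and dominated convergence in $v$ show that $\tau\mapsto\mu_\tau$ is continuous in total variation. The subspace $W(\mu_\tau)$ is also continuous in $\tau$, and Fatou's lemma gives the last assertion. ∎

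For large $n$, choose a rank one map $K_n:W\to U$ of norm one such that $H_n=A_U^{-1}K_nA_W$ has norm $\delta_n$. Fix a continuous $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$f_{n,R}(v)=\chi(\|A_nv\|/R)\,H_nv .$$
This perturbation acts like $H_n$ on all but the largest observations, yet it leaves the heavy subspace unchanged.

**LEMMA 2.** *We have $f_{n,R}\in\mathcal F$. The quantity $\omega(R)=\sup_n\|f_{n,R}\|$ is finite, and $\omega(R)\to0$ as $R\to0$.*

*Proof.* The function $f_{n,R}$ is bounded and continuous, so it lies in $\mathcal F$. Since $\|A_nf_{n,R}(v)\|\le2R$ everywhere, (3.1) gives $|f_{n,R}|_m\le CR$ for $m\ge n$. For $m<n$, put $s=n/m$. Then
$$|f_{n,R}|_m\le C\min(Rs^{a_p+1},\,s^{-\gamma/2}).$$
The second bound follows from (3.1) with $\varepsilon=\gamma/4$, applied to
$$A_mH_nA_m^{-1}=(A_mA_n^{-1}|_U)\,K_n\,(A_nA_m^{-1}|_W).$$
The supremum of this minimum over $s\ge1$ is finite and tends to zero with $R$. ∎

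*Proof of Theorem 2.* Write $P_\tau$ for $P_{\mu_\tau}$, and $e_n(\tau)=\Delta(\hat W_n,W(\mu_\tau))$. We use the fact that $H\mapsto\operatorname{graph}H$ is bi-Lipschitz on bounded sets.

(a) For an integer $q\ge3$, let $O_q$ be the set of $\tau$ such that $P_\tau[e_n(\tau)>\varepsilon_n\delta_n]>1-2/q$ for some $n\ge q$. It is open by Lemma 1. It suffices to show that it is dense, since the conclusion holds on $\bigcap_qO_q$.

Fix $\tau$, and choose $R$ with $\limsup_n nP[\|A_nX\|>R]<1/q$. For $\eta>0$ consider
$$\tau_i=\tau+i\eta\,(H_n,-f_{n,R}),\qquad i=1,\dots,q .$$
By Lemma 2, these points are arbitrarily close to $\tau$, uniformly in $n$, when $\eta$ is small. Construct samples from all the $\mu_{\tau_i}$ using the same $X_1,\dots,X_n$. The $q$ samples coincide on the event $\max_{l\le n}\|A_nX_l\|\le R$, whose complement has probability less than $1/q$ for large $n$.

The $q$ heavy subspaces are at mutual distances at least $c\eta\delta_n$, which eventually exceeds $2\varepsilon_n\delta_n$. When the samples coincide, the estimate is within $\varepsilon_n\delta_n$ of at most one of them. Hence $P_{\tau_i}[e_n(\tau_i)\le\varepsilon_n\delta_n]<2/q$ for some $i$, and this $\tau_i$ lies in $O_q$.

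(b) Fix $\tau=(H,f)$ and $s,R>0$, and put
$$\tau_n=\tau+s(H_n,0),\qquad \tau_n^*=\tau+s(0,f_{n,R}).$$
We first show that the law of the sample under $\tau_n^*$ is contiguous to its law under $\tau_n$. By passing to subsequences we may assume $K_n\to K$. Apply the bijection $(u,v)\mapsto A_n(u-Hv-f(v),v)$ to each observation. The two resulting laws agree off the set $D=\{\|v\|>R\}$. On $D$, their densities multiplied by $n$ are
$$g_n(u-sK_nv,\,v)\qquad\text{and}\qquad g_n\big(u-s\chi(\|v\|/R)K_nv,\,v\big).$$
Both converge in $L^1(D)$ to almost everywhere positive functions. So the conditional laws on $D$ converge in total variation to equivalent laws, and the likelihood ratio of one observation in $D$ is tight under $\tau_n^*$. The number of observations in $D$ is also tight, because its mean tends to $\phi(D)<\infty$. The likelihood ratio of the whole sample is therefore tight under $\tau_n^*$, which is contiguity.

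For positive integers $t,i,m$, the set
$$\mathcal C(t,i,m)=\{\tau:P_\tau[e_n(\tau)>t\delta_n]\le1/i\text{ for all }n\ge m\}$$
is closed by Lemma 1, so its boundary is nowhere dense. The points on none of these boundaries form a residual set. Let $\tau$ be such a point, and suppose that $P_\tau[e_n(\tau)>t\delta_n]\to0$ for some integer $t$. Then for every $i$, the point $\tau$ is interior to some $\mathcal C(t,i,m_i)$.

Choose $s$ so large that $\Delta(W(\mu_{\tau_n}),W(\mu_\tau))>2t\delta_n$ for large $n$. Then use Lemma 2 to choose $R$ so small that $\tau_n^*\in\mathcal C(t,2,m_2)$ for all $n$. Since $\tau_n\to\tau$, the interior property gives $P_{\tau_n}[e_n(\tau_n)>t\delta_n]\to0$. Contiguity gives $P_{\tau_n^*}[e_n(\tau_n)>t\delta_n]\to0$. But $\tau_n^*$ and $\tau$ have the same heavy subspace, so $P_{\tau_n^*}[e_n(\tau_n^*)>t\delta_n]\to1$. This contradicts $\tau_n^*\in\mathcal C(t,2,m_2)$. ∎

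From now on the data are operator stable, the $V_i$ need not be orthogonal, and $G=2^B$. For finite measures let $h^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. Let $\mathcal H$ be the space of matrices which map $V_{j+1}$ into $V_j$ and vanish on the other $V_i$. For $H\in\mathcal H$ we have $H^2=0$, so $I+H$ has determinant one and inverse $I-H$. All eigenvalues of the operator $\mathcal DH=G^{-1}HG$ on $\mathcal H$ have modulus $2^\gamma$.

**LEMMA 3.** *Under the hypothesis of Theorem 3, for $H\in\mathcal H$ with $\|H\|\le1/2$,*
$$h^2(\nu,(I+H)\nu)\le C\sum_{l\ge0}2^{-l}\min(1,\|\mathcal D^lH\|^2).$$

*Proof.* Take a smooth $\eta_0\ge0$ with compact support in $\mathbb R^d\setminus\{0\}$ which is positive somewhere on each orbit $\{G^lx:l\in\mathbb Z\}$, $x\ne0$. Put $\eta(x)=\eta_0(x)\big(\sum_l\eta_0(G^lx)^2\big)^{-1/2}$. Then $\sum_l\eta(G^{-l}x)^2=1$. Thus $\phi=\sum_l\phi_l$, where
$$\phi_l(dx)=\eta(G^{-l}x)^2\phi(dx),\qquad \phi_l=2^{-l}G^l\phi_0 .$$
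Write $\nu=\nu_-*\nu_+$, where $\nu_+$ is compound Poisson with the finite Lévy measure $\phi_+=\sum_{l\ge0}\phi_l$. Convolution does not increase $h$, so with $S=I+H$,
$$h(\nu,S\nu)\le h(\nu_-,S\nu_-)+h(\nu_+,S\nu_+).$$

Poisson processes with finite intensities $F,F'$ have Hellinger affinity $\exp(-h^2(F,F')/2)$, and summing their points does not increase $h$. Also $h^2$ is subadditive under sums of measures. Hence
$$h^2(\nu_+,S\nu_+)\le\sum_{l\ge0}h^2(\phi_l,S\phi_l)=\sum_{l\ge0}2^{-l}h^2\big(\phi_0,(I+\mathcal D^lH)\phi_0\big).$$
The root density $\eta\sqrt g$ of $\phi_0$ is Lipschitz with compact support. So $h^2(\phi_0,(I+K)\phi_0)\le C\min(1,\|K\|^2)$ for $K\in\mathcal H$, which gives the required bound for $\nu_+$.

It remains to show that $h(\nu_-,S\nu_-)\le C\|H\|$. The function
$$-\log|\hat\nu(\theta)|=\int(1-\cos\langle\theta,x\rangle)\,\phi(dx)$$
is continuous, positive off zero, and multiplied by $t$ when $\theta$ is replaced by $t^{B'}\theta$. It therefore grows at least like a positive power of $\|\theta\|$. Since $|\hat\nu_+|$ is bounded below, $\hat\nu_-$ decays faster than any power. The Lévy measure of $\nu_-$ has bounded support, so its characteristic exponent is smooth with polynomially bounded derivatives. Thus $\hat\nu_-$ is a Schwartz function, and so is the density $\varphi$ of $\nu_-$.

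We now use the classical argument for Glaeser's inequality. Let $M(x)=\varphi(x)+\sup_{\|y-x\|\le1}\|D^2\varphi(y)\|$. For $0\le t\le1$, Taylor's formula gives
$$0\le\varphi(x)-t\|\nabla\varphi(x)\|+t^2M(x)/2 .$$
Taking $t=(\varphi/M)^{1/2}$ gives $\|\nabla\varphi\|\le2(\varphi M)^{1/2}$. This also holds at zeros of $\varphi$, where the gradient vanishes. Hence $\|\nabla\sqrt{\varphi+\varepsilon}\|\le\sqrt M$ for every $\varepsilon>0$. As $M$ decays faster than any power,
$$\big|\sqrt{\varphi(x-Hx)}-\sqrt{\varphi(x)}\big|\le C\|H\|(1+\|x\|)^{-d}.$$
Squaring and integrating completes the proof. ∎

*Proof of Theorem 3.* Let $m=\lfloor\log_2n\rfloor$. We first find $H_n\in\mathcal H$ with
$$\|H_n\|\asymp r_n,\qquad \sum_{l=0}^m2^{-l}\|\mathcal D^lH_n\|^2\le C/n. \tag{3.4}$$

If $\gamma\le1/2$, take $H_n$ of norm $r_n$ in the span of the real and imaginary parts of a fixed eigenvector of $\mathcal D$. Then $\|\mathcal D^lH_n\|\le C2^{\gamma l}r_n$, and (3.4) follows from the definition of $r_n$.

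If $\gamma>1/2$, take $H_n=\mathcal D^{-m}K$, where $\|K\|=1$ and $\|H_n\|=\|\mathcal D^{-m}\|$. This norm is of order $\delta_n$ by (2.1). For $1/2<\gamma'<\gamma$ and $l\le m$ we have $\|\mathcal D^lH_n\|\le C2^{-\gamma'(m-l)}$, which again gives (3.4).

Fix $s>0$ and put $S_n=I+sH_n$. The terms with $l>m$ in Lemma 3 sum to at most $2^{-m}$, so $h^2(\nu,S_n\nu)\le C_s/n$ for large $n$. The affinity $(1-h^2/2)^n$ of the two sample laws stays bounded away from zero. Their total variation distance is therefore at most $1-c_s$, with $c_s>0$. The same bound holds for $T\nu$ and $TS_n\nu$, for every invertible $T$.

Suppose the theorem fails. Then for some integer $t$, the probabilities $P_{T\nu}[\Delta(\hat W_n,TW)>tr_n]$ tend to zero on a set of $T$ of positive measure. They are lower semicontinuous in $T$, as in Lemma 1, and hence measurable. By Egorov's theorem they tend to zero uniformly on a compact set $\mathcal K$ of invertible matrices with positive measure.

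Choose $s$ so large that $\Delta(TW,TS_nW)>2tr_n$ for all $T\in\mathcal K$ and all large $n$. Since $S_n\to I$, the measure of $\mathcal K\cap\mathcal KS_n^{-1}$ tends to that of $\mathcal K$. So for large $n$ there is $T_n\in\mathcal K$ with $T_nS_n\in\mathcal K$. The estimator then distinguishes $T_n\nu$ from $T_nS_n\nu$ with both error probabilities tending to zero. This contradicts the total variation bound. ∎

We turn to the upper bound. The law $\nu^\circ$ of $X_1-X_2$ has a density and satisfies $\nu^\circ*\nu^\circ=G\nu^\circ$. Multiply the block sums of length $2^l$ by $G^{-l}$, and call the results $X_{l,1},\dots,X_{l,N_l}$. For each $l$ they are i.i.d. with law $\nu^\circ$. Their scatter matrix $S_l$ exists almost surely when $N_l>d$, and
$$\hat\Sigma_l=G^lS_l(G')^l .$$
Put $\Sigma=\Sigma(\nu^\circ)$. The next lemma shows that the leading errors at distant scales are nearly uncorrelated, although all scales use the same data.

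**LEMMA 4.** *There is a bounded Lipschitz matrix function $\xi$, with mean zero under $\nu^\circ$, such that $\bar\xi_l=N_l^{-1}\sum_i\xi(X_{l,i})$ has the following properties.*

(i) *For fixed $m$, with probability tending to one, for all $l\le L+m$,*
$$\|\bar\xi_l\|\le CN_l^{-1/2}\log n,\qquad\|S_l-\Sigma-\bar\xi_l\|\le CN_l^{-1}\log^2n .$$

(ii) *For some $\epsilon>0$, the covariance of any entry of $N_l^{1/2}\bar\xi_l$ with any entry of $N_{l+s}^{1/2}\bar\xi_{l+s}$, $s\ge0$, is at most $C2^{-\epsilon s}$ in absolute value.*

*Proof.* Let $\psi(x,S)=(d+1)xx'/(1+x'S^{-1}x)-S$. For $S$ near $\Sigma$, this function and its first two derivatives in $S$ are bounded uniformly in $x$. Let $\mathcal A$ be the derivative of $\int\psi(x,S)\,d\nu^\circ$ at $S=\Sigma$.

To see that $\mathcal A$ is invertible, assume by equivariance that $\Sigma=I$. For symmetric $D\ne0$, the Cauchy–Schwarz inequality and (2.2) give
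$$\operatorname{tr}(D\,\mathcal AD)+\operatorname{tr}D^2=(d+1)\int\frac{(x'Dx)^2}{(1+\|x\|^2)^2}\,d\nu^\circ<(d+1)\int\frac{\|Dx\|^2}{1+\|x\|^2}\,d\nu^\circ=\operatorname{tr}D^2 .$$
So $\mathcal AD\neq0$. Define $\xi(x)=-\mathcal A^{-1}\psi(x,\Sigma)$, which is bounded, Lipschitz and centered.

Let $\Psi_l(S)=N_l^{-1}\sum_i\psi(X_{l,i},S)$ and $t_l=N_l^{-1/2}\log n$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$\|\Psi_l(\Sigma)\|+\|D\Psi_l(\Sigma)-\mathcal A\|\le t_l\qquad\text{for all }l\le L+m .$$
The numbers $t_l$ tend to zero uniformly in this range. On this event, $S\mapsto S-\mathcal A^{-1}\Psi_l(S)$ maps a ball of radius $Ct_l$ about $\Sigma$ into itself, with Lipschitz constant $O(t_l)$. It sends $\Sigma$ to $\Sigma+\bar\xi_l$, so its fixed point is $\Sigma+\bar\xi_l+O(t_l^2)$. By uniqueness in (2.2), the fixed point is $S_l$. This proves (i).

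For (ii), only the $N_l$ pairs of nested blocks contribute to the covariance. For such a pair, the larger normalized sum is $G^{-s}X_{l,i}$ plus a vector independent of $X_{l,i}$. Deleting the term $G^{-s}X_{l,i}$ would make the contribution zero. Since $\xi$ is bounded and Lipschitz, the covariance in (ii) is at most
$$C\,2^{s/2}E\min(1,\|G^{-s}X_{0,1}\|).$$
The component $X^{(i)}$ of $X_{0,1}$ in $V_i$ has moments of every order below $1/a_i$ [12, Theorem 1]. Taking $\rho_i=\min(1,3/(4a_i))$, we get
$$E\min(1,\|G^{-s}X_{0,1}\|)\le C\sum_i2^{-s(a_i-\varepsilon)\rho_i}E\|X^{(i)}\|^{\rho_i}.$$
Here $a_i\rho_i=\min(a_i,3/4)>1/2$, so a small $\varepsilon$ gives (ii). ∎

Let $w$ be a unit Plücker vector of $W$. Put $\beta=(\det G|_W)^2$ and $\Gamma=\beta^{-1/2}\wedge^kG$. The eigenvalues of $\wedge^kG$ are the products of $k$ eigenvalues of $G$. Hence $\Gamma w=w$, and there is a $\Gamma$-invariant complement $\mathcal E_0$ of $w$ on which all eigenvalues have modulus at most $2^{-\gamma}$. The population version of $\hat Y_l$ is
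$$Y_l=\beta^l\,\Gamma^lY_0(\Gamma')^l,\qquad Y_0=\wedge^k\Sigma .$$

**LEMMA 5.** *There are an integer $m$ and real numbers $q_0,\dots,q_{m-1}$ such that $\sum q_iY_i$ is a nonzero multiple of $ww'$. Moreover $P[\hat m=m]\to1$, and $\hat\beta-\beta$ and all $\hat q_i-q_i$ are $O_P(n^{-1/2})$.*

*Proof.* The map $\Phi(Y)=\beta\,\Gamma Y\Gamma'$ has the simple eigenvalue $\beta$, with eigenvector $ww'$. All its other eigenvalues have smaller modulus. Let $\Pi$ be the monic polynomial of least degree $m$ with $\Pi(\Phi)Y_0=0$. It divides the characteristic polynomial of $\Phi$.

We have $\Gamma^l\to w\tilde w'$ for some $\tilde w\ne0$, so $\beta^{-l}Y_l\to(\tilde w'Y_0\tilde w)ww'\ne0$. Hence $\beta$ is a root of $\Pi$, necessarily simple and strictly dominant. Write $\Pi(z)=(z-\beta)\sum q_iz^i$. The matrix $\sum q_iY_i$ is nonzero by minimality and is annihilated by $\Phi-\beta$. So it is a multiple of $ww'$.

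By Lemma 4, $\hat Y_i=Y_i+O_P(n^{-1/2})$ for each fixed $i$. The matrices $Y_0,\dots,Y_{m-1}$ are linearly independent and their span contains $Y_m$. Thus $P[\hat m=m]\to1$, and the coefficients of $\hat\Pi-\Pi$ are $O_P(n^{-1/2})$. A simple, strictly dominant real root stays real and dominant under small real perturbations, and it depends smoothly on the coefficients. The remaining assertions follow. ∎

*Proof of Theorem 4.* Put $Q_*=Q(Y_0,\sum q_iY_i)$. By Lemma 5,
$$Q_*=Y_0^{-1}-\frac{Y_0^{-1}ww'Y_0^{-1}}{w'Y_0^{-1}w}.$$
This matrix is nonnegative definite with kernel spanned by $w$, so it is positive definite on $\mathcal E_0$.

For invertible $T$ we have $Q(TYT',TRT')=(T')^{-1}Q(Y,R)T^{-1}$. Setting $\tilde Y_{l,i}=\wedge^k(G^iS_{l+i}(G')^i)$, we therefore get
$$\hat Q=\sum_{l=0}^L2^{-l}(\Gamma')^{-l}Q_l\,\Gamma^{-l},\qquad Q_l=(\hat\beta/\beta)^l\,Q\Big(\tilde Y_{l,0},\sum_i\hat q_i\tilde Y_{l,i}\Big).$$
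The last factor is one fixed smooth function of $S_l,\dots,S_{l+m-1}$ and the $\hat q_i$. Taylor's formula and Lemmas 4 and 5 give fixed linear maps $\Lambda_i$ such that
$$Q_l=Q_*+\sum_{i<m}\Lambda_i(\bar\xi_{l+i})+R_l,\qquad\|R_l\|\le O_P(1)\Big(\frac{l+1}{\sqrt n}+\frac{2^l\log^2n}{n}\Big), \tag{3.5}$$
uniformly in $l\le L$. Since $2^L\le\sqrt n$, it follows that
$$\max_{l\le L}\|Q_l-Q_*\|=o_P(1),\qquad\sum_{l\le L}2^{-l}\|R_l\|^2=O_P(1/n). \tag{3.6}$$

For $x\in\mathcal E_0$ define $x_l=2^{-l/2}\Gamma^{-l}x$ and $J(x)=\sum_{l=0}^L\|x_l\|^2$. Note that $J(x)\ge\|x\|^2$. We claim that, uniformly in $x\in\mathcal E_0$,
$$x'\hat Qx\ge cJ(x),\qquad |x'\hat Qw|\le O_P(n^{-1/2})J(x)^{1/2},\qquad w'\hat Qw=O_P(n^{-1/2}), \tag{3.7}$$
where the first inequality holds with probability tending to one.

The first claim follows from (3.6), because every $x_l$ lies in $\mathcal E_0$. The third follows from (3.5), using $\Gamma w=w$, $Q_*w=0$ and $E\|\bar\xi_l\|\le C2^{l/2}n^{-1/2}$.

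For the second claim, write
$$x'\hat Qw=\sum_{i<m}2^{i/2}N^{-1/2}\sum_lx_l'\,\Lambda_i\big(N_{l+i}^{1/2}\bar\xi_{l+i}\big)w+\sum_l2^{-l/2}x_l'R_lw .$$
The last sum obeys the claimed bound by (3.6) and the Cauchy–Schwarz inequality. By Lemma 4(ii), for nonrandom $x$ the first term has second moment at most
$$Cn^{-1}\sum_{l,l'}2^{-\epsilon|l-l'|}\|x_l\|\|x_{l'}\|\le CJ(x)/n .$$
Applying this to a $J$-orthonormal basis of $\mathcal E_0$ makes the bound uniform in $x$. This proves (3.7).

Now write $\hat w=tw+x$ with $x\in\mathcal E_0$ and $|t|\le C$, and let $\ell$ be the smallest eigenvalue of $\hat Q$. On one hand, $\ell\le w'\hat Qw$. On the other hand, expanding $\ell=\hat w'\hat Q\hat w$ and using (3.7) gives
$$\ell\ge cJ(x)-O_P(n^{-1/2})\big(1+J(x)^{1/2}\big)\ge-O_P(n^{-1/2}).$$
So $\ell=O_P(n^{-1/2})$. Taking the inner product of $\hat Q\hat w=\ell\hat w$ with $x$ yields
$$cJ(x)\le x'\hat Qx=\ell\,x'\hat w-t\,x'\hat Qw\le O_P(n^{-1/2})J(x)^{1/2}.$$
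Hence $J(x)=O_P(1/n)$, and in particular $\|x\|=O_P(n^{-1/2})$.

Suppose next that $\gamma=1/2$. Let $D=2^{-1/2}\Gamma^{-1}|_{\mathcal E_0}$ and $e=\dim\mathcal E_0$. All eigenvalues of $D$ have modulus at least one. So for each integer $s\ge1$, the absolute values of the coefficients of the characteristic polynomial of $D^{-s}$ sum to at most $2^e$. Multiplying the Cayley–Hamilton identity for $D^{-s}$ by $D^{se}$ gives
$$\|x\|^2\le4^e\sum_{i=1}^e\|D^{si}x\|^2 .$$
Summing over $1\le s\le L/e$ gives $\lfloor L/e\rfloor\|x\|^2\le e4^eJ(x)$. Thus $\|x\|=O_P((n\log n)^{-1/2})$.

The unit vector $\hat w$ is within $2\|x\|$ of $w$ or $-w$. The chosen Plücker vector of $\tilde W_n$ is therefore within $4\|x\|$ of one of them. The inner product of two unit Plücker vectors is, up to sign, the product of the cosines of the principal angles. So their distance is at least the distance $\Delta$ between the subspaces. We conclude that $\Delta(\tilde W_n,W)=O_P(r_n)$ whenever $\gamma\le1/2$.

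Finally, (2.1) and (3.2) give $\hat\gamma=\gamma+O_P(\log\log n/\log n)$. With probability tending to one, Step 4 selects $\tilde W_n$ when $\gamma\le1/2$ and $W_n^{\rm PC}$ when $\gamma>1/2$. Theorem 1 covers the latter case. ∎

## 4. APPLICATION TO FINANCE

For every exponent $B$ with $a_1>1/2$, the function
$$g(x)=\int_0^\infty t^{-2-\operatorname{tr}B}\exp(-\|t^{-B}x\|^2)\,dt$$
is smooth and positive off the origin. It is the density of a Lévy measure with $t^B\phi=t\phi$. The corresponding operator stable law satisfies the hypotheses of Theorems 1, 3 and 4, so all three regimes occur.

For $n=2853$ daily exchange rate fluctuations, [12] reports the tail index estimates $1.998$ and $1.656$. Take the law above with these indices, so that $\gamma\approx0.103$. The sample eigenvectors then have error of exact order $n^{-\gamma}$, while the optimal order is $n^{-1/2}$. Halving the first rate requires about 800 times as many observations, and halving the second requires four times as many. These figures compare rates and are not error bars for that data set.

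The gain depends on the model. By Theorem 2, an analyst who assumes only a domain of attraction cannot obtain a faster rate, even with complete knowledge of the limit law.

## 5. REMARKS

The conditions on $\phi$ cannot simply be dropped. If $\phi$ is carried by $U\cup W$, then $Z_{UW}=0$ by (F3). By (3.3), the eigenvectors then have error $o_P(\delta_n)$ at every law in the domain of attraction. So the conclusion of Theorem 2(b) fails, although part (a) still excludes every specified faster rate.

Similarly, let the data have two independent symmetric stable coordinates. The off-diagonal entry of $M_n$ is $O_P(n^{a_2+\varepsilon})$ by the Marcinkiewicz–Zygmund law, while the larger diagonal entry has order $n^{2a_2}$. The eigenvectors thus have error $O_P(n^{-a_2+\varepsilon})$, which is $o_P(r_n)$ for small $\varepsilon$. Some regularity is therefore needed in Theorem 3 as well.

We have not treated limits with a normal component. The inequality $a_1>1/2$ is what gives the decay of correlation between scales in Lemma 4, and that decay produces the logarithmic gain at $\gamma=1/2$. We have also not determined the optimal constants.
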